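\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\fin}{\hfill$\diamond$}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\Large Moment ratio estimators for randomly censored data:\\ when does convergence imply a domain of attraction?}
\vspace{0.5cm}

Claude. Autonomous unpublished manuscript
\vspace{0.6cm}

{\it Abstract}\medskip

\parbox{13cm}{We study the converse of the consistency theorem for the moment ratio estimator of order $\alpha$ introduced by Worms and Worms. Lifetimes and censoring times are independent with continuous laws, and convergence is required along all sufficiently large intermediate sequences. For every real $\alpha\ge1$, convergence to $\gamma\le0$ is equivalent to sufficient follow-up together with membership of the domain of attraction of index $\gamma$. For integer $\alpha$ and $0<\gamma<1/(\alpha+1)$, this equivalence holds for all laws if and only if an explicit polynomial has no non-real root with positive real part. The proof answers Kiguradze's problem for the equation $y^{(\alpha)}=y^p$, for each integer order $\alpha$ and each $p>1$: all blow-up solutions have power asymptotics exactly when the same root condition holds.}
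\end{center}

\section{Introduction}

A consistency theorem in extreme value statistics assumes a domain of attraction and concludes that an estimator converges. Practitioners reason in the other direction: they see an estimator settle down, and take this as evidence for the model. For complete data, \cite{Mason} justified this reasoning for the Hill estimator. Related characterizations are found in \cite{BdH}, \cite{dH94}, \cite{Segers}, \cite{GR} and \cite{Lo}. For censored data the emphasis has been on the direct problem; see \cite{EFG}, \cite{WW} and, for asymptotic normality of Kaplan--Meier weighted statistics, \cite{BR}.

This paper treats the converse problem for the second family of estimators of \cite{WW}, which is built from weighted excess moments of arbitrary order.

The data are $Z_i=X_i\wedge C_i$ and $\delta_i=\mathbb I_{X_i\le C_i}$, $1\le i\le n$. Here $(X_i)$ and $(C_i)$ are independent i.i.d.\ real samples, with distribution functions $F$ and $G$ and right endpoints $\tau_F$ and $\tau_G$. We write $H$ for the distribution function of $Z_1$, $Z_{1,n}\le\dots\le Z_{n,n}$ for the order statistics, and $D(H_\gamma)$ for the maximum domain of attraction of index $\gamma$. Follow-up is called sufficient when $\tau_F\le\tau_G$.

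Throughout, $F_n$ is either the Kaplan--Meier estimator $\hat F_n$ of $F$, or its completion, which puts the remaining mass at $Z_{n,n}$. Set
\[
M^{(a)}_{n,k}=\frac{\int (x-Z_{n-k,n})_+^a\,dF_n(x)}{1-F_n(Z_{n-k,n})},\qquad
R_{n,k}=\frac{M^{(1)}_{n,k}M^{(\alpha)}_{n,k}}{M^{(\alpha+1)}_{n,k}},\qquad
\hat\gamma^{(\alpha)}_{n,k}=\frac{1-(\alpha+1)R_{n,k}}{(\alpha+1)(1-R_{n,k})},
\]
with $R_{n,k}=0$ when the moments vanish. The estimator takes its values in $[-\infty,1/(\alpha+1)]$. Applied to the logarithms of positive data, the two choices of $F_n$ give the estimators $\widehat\gamma^{(\alpha)}_{n,2}$ and $\widetilde\gamma^{(\alpha)}_{n,2}$ of \cite{WW}, by their Proposition 1. For $\alpha=1$, the corresponding characterization of distribution functions is classical (\cite{dH70}, \cite{BdH}).

For a positive limit and integer $\alpha$, the question leads to the Emden--Fowler equation
\begin{equation}\label{EF}
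y^{(\alpha)}=y^p,\qquad p>1 .
\end{equation}
Kiguradze asked whether its blow-up solutions all behave like a power (\cite{KC}, Problem 16.4). This is true for $\alpha\le4$ (\cite{A05}) and for $p$ close enough to $1$ (\cite{A17}). Counterexamples exist for some $p$ when $\alpha$ is large (\cite{Kozlov}), in fact whenever $\alpha\ge12$ (\cite{AV}). Under a condition on the roots of a characteristic polynomial, \cite{A20} showed that power behaviour is atypical.

We decide the question for every pair $(\alpha,p)$. The main point is that no periodic profile, of any amplitude, exists until the power solution acquires an unstable oscillating mode.

Section \ref{res} contains the assumptions and results, Section \ref{ill} two examples, and Section \ref{concl} a conclusion. The theorems are proved in Sections \ref{pf1} and \ref{pf2}, and the technical lemmas in the Appendix.

\section{Results}\label{res}

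\subsection{Assumptions}

We assume only that $F$ and $G$ are continuous. No moment condition is imposed, and nothing is required of the tail of $G$. A sequence of integers is intermediate if $k_n\to\infty$ and $k_n=o(n)$.

\begin{defi}
The estimator $\hat\gamma^{(\alpha)}$ \emph{stabilizes at} $\gamma$ if there is an intermediate sequence $(\ell_n)$ such that $\hat\gamma^{(\alpha)}_{n,k_n}\to\gamma$ in probability for every intermediate sequence $k_n\ge\ell_n$.
\end{defi}

An estimator which converges along all intermediate sequences stabilizes. So does one which converges along those satisfying condition (K) of \cite{WW}.

For an integer $\alpha\ge1$ and $\beta>0$, put $a_j=\beta+j$ and $p=a_\alpha/a_0=1+\alpha/\beta$. Our criterion is
\[
\mbox{(S)}\qquad \prod_{j=0}^{\alpha-1}(\lambda+a_j)-\prod_{j=0}^{\alpha-1}(1+a_j)\ \mbox{ has no non-real root with }\re\lambda>0 .
\]
It reduces to a single inequality. Let
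\[
T(\omega)=\prod_{j=0}^{\alpha-1}(1+i\omega/a_j)^{-1}=|T(\omega)|e^{-i\varphi(\omega)},\qquad \varphi(\omega)=\sum_{j=0}^{\alpha-1}\arctan(\omega/a_j).
\]
A root $\sigma+i\omega$ with $\sigma\ge0$ and $\omega>0$ satisfies $\sum\arctan(\omega/(a_j+\sigma))\ge2\pi$. Hence $\varphi(\omega)\ge2\pi$, which is impossible for $\alpha\le4$. For $\alpha\ge5$, define $\omega_*$ by $\varphi(\omega_*)=2\pi$. The product $\prod|a_j+\sigma+i\omega|$ increases with $\sigma$ and $\omega$, and it tends to infinity along the curve where the above sum equals $2\pi$. Therefore
\begin{equation}\label{Sequiv}
\mbox{(S)}\iff p\,|T(\omega_*)|\le1 .
\end{equation}
Under (S), the only roots with $\re\lambda\ge0$ are the simple root $1$ and, if equality holds in (\ref{Sequiv}), the simple roots $\pm i\omega_*$.

\subsection{Asymptotic results}

\begin{theo}\label{th1}
Let $\alpha\ge1$ and $\gamma<1/(\alpha+1)$ be real numbers, and let $F$ and $G$ be continuous. Consider the statements
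\begin{itemize}
\item[$(a)$] $F\in D(H_\gamma)$ and $\tau_F\le\tau_G$;
\item[$(b)$] $\hat\gamma^{(\alpha)}$ stabilizes at $\gamma$.
\end{itemize}
Then $(a)$ implies $(b)$. If $\gamma\le0$, then $(b)$ implies $(a)$. If $\gamma>0$ and $\alpha$ is an integer, then $(b)$ implies $(a)$ for all continuous $F$ and $G$ if and only if {\rm(S)} holds with $\beta=1/\gamma-\alpha-1$.
\end{theo}

For positive variables, taking logarithms preserves each $D(H_\gamma)$ with $\gamma<0$. This gives the following corollary.

\begin{cor}
For positive data with continuous $F$ and $G$, any real $\alpha\ge1$ and any $\gamma<0$, each of the estimators $\widehat\gamma^{(\alpha)}_{n,2}$ and $\widetilde\gamma^{(\alpha)}_{n,2}$ of {\rm\cite{WW}} stabilizes at $\gamma$ if and only if $F\in D(H_\gamma)$ and $\tau_F\le\tau_G$.
\end{cor}

The last assertion of Theorem \ref{th1} rests on the next result.

\begin{theo}\label{th2}
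Let $\alpha\ge1$ be an integer, $p>1$, $\beta=\alpha/(p-1)$ and $C^{p-1}=a_0\cdots a_{\alpha-1}$.
\begin{itemize}
\item[$(i)$] If {\rm(S)} holds, every positive solution of $(\ref{EF})$ which tends to infinity as $x\uparrow x^*<\infty$ satisfies $y(x)\sim C(x^*-x)^{-\beta}$.
\item[$(ii)$] If {\rm(S)} fails, there is a non-constant periodic function $h$ such that
\[
y(x)=C(x^*-x)^{-\beta}h(-\log(x^*-x))
\]
solves $(\ref{EF})$ on $(-\infty,x^*)$, with $y,y',\dots,y^{(\alpha)}>0$. Moreover, for Lebesgue almost all positive initial data, the rescaled solution $(\ref{resc})$ has a non-constant periodic orbit as its limit set.
\end{itemize}
\end{theo}

\begin{rmk}\label{where}\rm
Condition (S) holds for all $p$ when $\alpha\le11$; see (\ref{spiral}). For $\alpha\ge12$ it holds when $p\le\cos(2\pi/\alpha)^{-\alpha}$, by concavity of $\log\cos$. It fails for large $p$, that is, for $\gamma$ close to $1/(\alpha+1)$. Indeed, as $\beta\to0$, the limits of $\varphi(2)$ and $p|T(2)|$ increase with $\alpha\ge12$, and at $\alpha=12$ they exceed $6.33$ and $1.09$.
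\end{rmk}

\section{Two examples}\label{ill}

Suppose that (S) fails, take $h$ from Theorem \ref{th2}, and set $y(x)=Cx^{-\beta}h(-\log x)$. The function $y^p$ is convex and decreases to $0$, so
\begin{equation}\label{cex}
1-F(x)=(y^p)'(x)/(y^p)'(1),\qquad x\ge1,
\end{equation}
defines a smooth law. With $1/\gamma=\beta+\alpha+1$, the function $x^{1/\gamma}(1-F(x))$ is positive, non-constant and periodic in $\log x$. Thus $F$ is in no domain of attraction. We shall see that its population moment ratio is nevertheless constant, and equal to that of a Pareto law of index $\gamma$.

The choice of ratio also matters. The first family of \cite{WW} uses $(M^{(\alpha+1)})^2/(M^{(\alpha)}M^{(\alpha+2)})$. Take $X=-2^{-J}+4^{-J}V$, where $\mathbb P(J=j)=2^{1-j}$ for $j\ge2$, and $V$ is independent and uniform on $(0,1)$. For a threshold $t$ in the $j$-th cluster and $a>0$,
\[
\mathbb E(X-t)_+^a\sim2^{1-j-ja}\sum_{i\ge1}2^{-i}(1-2^{-i})^a\qquad(j\to\infty).
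\]
The population version of that ratio therefore has a limit in $(0,1)$ along the support, although this bounded law is in no domain of attraction.

\section{Conclusion}\label{concl}

When the moment ratio estimator stabilizes at a non-positive value, it certifies both the extreme value condition and the sufficiency of follow-up. For a positive value and an integer order, it does so exactly under (S). We have not treated non-integer orders with $\gamma>0$, nor convergence along a single sequence $(k_n)$. We also do not prove that the values of $p$ satisfying (S) form an interval; the theorems apply to each $p$ separately.

\section{Proof of Theorem \ref{th1}}\label{pf1}

Put $I_a(t)=\mathbb E(X_1-t)_+^a$, $I_0=1-F$, and
\[
R=\frac{I_1I_\alpha}{I_0I_{\alpha+1}},\qquad p=\frac{1-\gamma}{1-(\alpha+1)\gamma},\qquad \rho=\frac1{(\alpha+1)p}\in(0,1).
\]
Then $\hat\gamma^{(\alpha)}_{n,k_n}\to\gamma$ means $R_{n,k_n}\to\rho$. The sign of $p-1$ is that of $\gamma$, and $\alpha/(p-1)=1/\gamma-\alpha-1$. We need two lemmas, proved in the Appendix.

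\begin{lem}\label{red}
Statement $(b)$ holds if and only if $\tau_F\le\tau_G$, $I_{\alpha+1}$ is finite, and $R(t)\to\rho$ as $t\uparrow\tau_F$.
\end{lem}

\begin{lem}\label{uniq}
Suppose that $0<p\le1$, or that $p>1$, $\alpha$ is an integer and {\rm(S)} holds. Then
\begin{equation}\label{IE}
Y(x)=\int_0^\infty z^{\alpha-1}Y(x+z)^p\,dz\quad(x\ge0),\qquad Y(0)=1,
\end{equation}
has a unique continuous non-increasing solution $Y\ge0$. It has the form $(1+cx)_+^{-\alpha/(p-1)}$ if $p\ne1$, and $e^{-cx}$ if $p=1$.
\end{lem}

Under $(a)$, the normalized excesses converge to a generalized Pareto law. By the Potter bounds, so do their moments up to order $\alpha+1$ (see \cite{dHF}). Hence $R\to\rho$, and $(b)$ holds.

Assume now $(b)$ and the hypothesis of Lemma \ref{uniq}. Let
\[
W(t)=\frac{I_{\alpha+1}(t)}{\alpha(\alpha+1)}=\int_t^\infty(x-t)^{\alpha-1}I_1(x)\,dx .
\]
Since $I_a'=-aI_{a-1}$,
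\begin{equation}\label{logder}
\frac{(\log I_1)'}{(\log W)'}=\frac1{(\alpha+1)R}\longrightarrow p .
\end{equation}
Set $r=(W/I_1)^{1/\alpha}$, $Y_t(x)=W(t+xr(t))/W(t)$ and $U_t(x)=I_1(t+xr(t))/I_1(t)$. Then
\[
Y_t(x)=\int_x^\infty(z-x)^{\alpha-1}U_t(z)\,dz,\qquad Y_t(0)=U_t(0)=1 .
\]
By (\ref{logder}), for each $\epsilon\in(0,p)$ we eventually have $Y_t^{p+\epsilon}\le U_t\le Y_t^{p-\epsilon}$ on $[0,\infty)$. The function $Y_t$ is convex and $|Y_t'(0)|\le\alpha$: for $\alpha>1$, split $(\alpha-1)\int z^{\alpha-2}U_t$ at $z=1$. So any sequence of thresholds tending to $\tau_F$ has a subsequence along which $Y_t\to Y$ and $U_t\to Y^p$ locally uniformly.

On $z\ge L$, the ratio $(z-x)^{\alpha-1}/z^{\alpha-1}$ tends to $1$ uniformly as $L\to\infty$. Consequently $Y(x)-\int_x^\infty(z-x)^{\alpha-1}Y(z)^pdz$ is a finite constant. As $Y^p$ is integrable, $Y(\infty)=0$ and this constant vanishes. Thus $Y$ solves (\ref{IE}), and by Lemma \ref{uniq} the whole family converges.

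The functions $U_t$ are convex, so their derivatives converge for $x>0$:
\[
r(t)\,I_0(t+xr(t))/I_1(t)\longrightarrow-(Y^p)'(x).
\]
The limit is proportional to $(1+cx)_+^{-1/\gamma}$, or to $e^{-cx}$ if $\gamma=0$. Fix a small $x_0>0$. The suitably scaled excesses over $t+x_0r(t)$ then converge to the generalized Pareto law of index $\gamma$. As $r$ is continuous, these thresholds cover a left neighbourhood of $\tau_F$. Hence $F\in D(H_\gamma)$.

Finally, if (S) fails, take $F$ as in (\ref{cex}) and $\tau_G=\infty$. On $[1,\infty)$, $I_1$ is proportional to $y^p$. Since $(-1)^\alpha y^{(\alpha)}=y^p$, $W$ is proportional to $y$. The identity in (\ref{logder}) gives $R\equiv\rho$ there, so $(b)$ holds and $(a)$ does not. \fin

\section{Proof of Theorem \ref{th2}}\label{pf2}

The case $\alpha=1$ is solved explicitly, so let $\alpha\ge2$. The substitution
\begin{equation}\label{resc}
y^{(j)}(x)=Ca_0\cdots a_{j-1}(x^*-x)^{-a_j}z_j(s),\qquad s=-\log(x^*-x),
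\end{equation}
turns (\ref{EF}) into the system
\begin{equation}\label{sys}
z_j'=a_j(z_{j+1}-z_j)\quad(0\le j<\alpha),\qquad z_\alpha=z_0^p,
\end{equation}
on $(0,\infty)^\alpha$. Its flow preserves the coordinatewise order. Its only equilibrium is $\one=(1,\dots,1)$, whose characteristic polynomial is the one in (S). It has the explicit solutions
\begin{equation}\label{expl}
z_j(s)=(1+ce^s)^{-a_j},
\end{equation}
which tend to $0$ if $c>0$ and blow up if $c<0$. We call a half-orbit \emph{confined} if it stays in a compact subset of $(0,\infty)^\alpha$.

\subsection{Limit sets}\label{lims}

We claim that the limit set of a confined half-orbit, forward or backward, is $\{\one\}$ or a periodic orbit. By (T1) in the Appendix, we only have to exclude a non-constant orbit in the limit set which tends to $\one$ at both ends. For such an orbit, (T1) shows that the planar curve $(z_0,z_0')$ is injective and avoids $(1,0)$.

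Suppose that $z_0-1$ keeps one sign on some half-line $(-\infty,s_0]$. Each $z_j(s_0)$ is an average of past values of $z_0^p$, so all the $z_j(s_0)-1$ have that strict sign. Comparison with (\ref{expl}) then prevents a return to $\one$.

Otherwise $z_0$ crosses the level $1$ upwards infinitely often as $s\to-\infty$, with slopes tending to $0$. Choose consecutive upcrossings $s_1<s_2$ with $z_0'(s_1)<z_0'(s_2)$. The arc between them, closed by a vertical segment, is a Jordan curve around $(1,0)$. After $s_2$ the planar curve lies outside it, and the segment can only be crossed outwards. Again no return is possible, and the claim is proved.

\subsection{Absence of periodic orbits}

\begin{prop}\label{noper}
Assume {\rm(S)}. For $1<p'\le p$, system $(\ref{sys})$ with $z_\alpha=z_0^{p'}$ has no non-constant periodic solution.
\end{prop}

Suppose there is one, with minimal period $2\pi/\omega$. Rescale time so that the period is $2\pi$; the rates become $a_j/\omega$. We write $\av{\cdot}$ for the mean over a period and $\hat g_m$ for Fourier coefficients. The following four lemmas are proved in the Appendix. The first two bound $\omega$ from above and from below.

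\begin{lem}\label{gain}
We have $p|T(\omega)|\ge1$.
\end{lem}

\begin{lem}\label{phase}
We have $\varphi(\omega)>\pi$. Moreover, let $(\theta_j')$ be a finite family in $(0,\pi/2)$ obtained from the angles $\arctan(\omega/a_j)$ by increasing some of them and adding new ones. If $\sum\theta'_j<2\pi$, then
\[
\sum_{m=1,3,5,\dots}\re\prod_j(1+im\tan\theta_j')^{-1}>0 .
\]
\end{lem}

\begin{lem}\label{ent}
Let $g>0$ be continuous and $2\pi$-periodic, with $\av g=1$. Put $w_m=|\hat g_m|^2$ and $P=\max_{m\ge1}w_m$. For $0<\kappa<1$,
\[
\frac1{2\kappa}\left(\frac{\av{g^{1+\kappa}}}{\av{g^\kappa}}-1\right)\ge\frac{1-\kappa}2P+\sum_{m\ge1}d_mw_m,\qquad d_m=\frac{1+\kappa}2\,m^{\kappa-1}.
\]
\end{lem}

\begin{lem}\label{mult}
Assume {\rm(S)}, and let $\omega$ satisfy the conclusions of Lemmas \ref{gain} and \ref{phase}. There exist $\kappa\in(0,1/p]$ and $q\ge0$ such that the numbers
\[
b_m=\kappa^{-1}|T(m\omega)|\big(\cos\varphi(m\omega)+qm\sin\varphi(m\omega)\big)
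\]
satisfy one of the following conditions:
\[
\mbox{\rm(I)}\ \ b_1\le1\mbox{ and }b_m<d_m\mbox{ for all }m\ge2;\qquad
\mbox{\rm(II)}\ \ \sum_{m\ge1}(b_m-d_m)_+<\frac{1-\kappa}2 .
\]
\end{lem}

Put $g=z_\alpha/\av{z_\alpha}$ and $h=z_0/\av{z_0}=g^{1/p'}/\av{g^{1/p'}}$. The linear equations in (\ref{sys}) give $\av{z_0}=\av{z_\alpha}$ and $\hat h_m=T(m\omega)\hat g_m$. Since $g$ is a function of $h$, we have $\av{gh'}=0$; this is the identity behind Popov's criterion in control theory. Parseval's formula yields
\[
\av{gh}=1+2\kappa\sum_{m\ge1}b_mw_m .
\]
By log-convexity of moments, $\av{g^{1+x}}/\av{g^x}$ increases with $x$. As $\kappa\le1/p'$, Lemma \ref{ent} gives
\[
\sum_{m\ge1}(b_m-d_m)w_m\ge\frac{1-\kappa}2P>0 .
\]
This contradicts (II). Under (I), since $1-d_1=(1-\kappa)/2$, it forces $w_m=0$ for $m\ge2$. Then $g$ and $h$ are sinusoids with the same extremal points, so $g$ is an affine function of $h$. This is impossible for $p'>1$, and Proposition \ref{noper} follows. \fin

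\subsection{Backward orbits}\label{back}

We show that, under (S), every confined backward half-orbit is of the form (\ref{expl}). By Section \ref{lims} and Proposition \ref{noper}, it tends to $\one$. If there is no imaginary eigenvalue, the unstable manifold of $\one$ is a curve, and (\ref{expl}) describes it.

Suppose that $\pm i\omega_*$ are eigenvalues. Let the exponent $p'$ vary near $p$, keeping the $a_j$ fixed. On the planar centre manifold, the return map $\Pi_{p'}$ around $\one$ is defined on a fixed interval $(0,\epsilon)$ and is continuous in $p'$. By Proposition \ref{noper} it has no fixed point when $p'\le p$.

For $p'<p$ we have $p'|T(\omega_*)|<1$, so the complex pair is stable and $\Pi_{p'}(x)<x$ throughout $(0,\epsilon)$. By continuity and the absence of fixed points, $\Pi_p(x)<x$ as well. Thus $\one$ attracts within the centre manifold. By (T2), only two non-constant orbits tend to $\one$ backwards, and they are those of (\ref{expl}).

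\subsection{End of the proof}

We first check that a blow-up solution gives a confined forward half-orbit. Near $x^*$, the derivatives $y,\dots,y^{(\alpha-1)}$ are monotone and unbounded above, hence positive. Let $N=\max_{j<\alpha}(y^{(j)})^{1/a_j}$. Then $N'\le N^2/\beta$ almost everywhere, so $N\ge\beta/(x^*-x)$.

Normalize $N(x_0)=1$ by the scaling $y\mapsto c^\beta y(c\,\cdot)$. Taylor's formula bounds $y(x_0+\beta/4)$ from below. The equation then bounds every derivative at $x_0+\beta/2$ from below, by a constant depending only on $\alpha$ and $p$. Comparison with a power solution bounds $x^*-x_0$ from above, and also shows that all positive initial data lead to blow-up. Undoing the scaling and letting $x_0$ vary, we get $y^{(j)}\asymp(x^*-x)^{-a_j}$, which is confinement.

Under (S), Section \ref{lims} and Proposition \ref{noper} give $z(s)\to\one$. This proves $(i)$.

If (S) fails, $\one$ has at least three unstable eigenvalues. The points which converge to $\one$ then lie in countably many $C^1$ manifolds of codimension at least $3$, the preimages of a local centre-stable manifold. Initial data for (\ref{EF}) differ from the corresponding point in (\ref{resc}) only by the one-parameter scaling by $x^*-x_0$. So almost no initial data lead to $\one$, and Section \ref{lims} proves $(ii)$. \fin

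\section{Appendix}

\subsection{Results used from the literature}

\begin{itemize}
\item[(T1)] (\cite{MPS}, Main Theorem.) Consider a $C^1$ system $z_j'=f_j(z_j,z_{j+1})$ on the open orthant, with cyclic indices and each $\partial f_j/\partial z_{j+1}$ of constant strict sign. The limit set of a confined forward half-orbit is an equilibrium, a periodic orbit, or a set of equilibria and orbits connecting them. Each projection $z\mapsto(z_j,z_{j+1})$ is injective on it. The hypotheses are preserved by time reversal.
\item[(T2)] (\cite{Kuz}, Chapter 5.) Near an equilibrium, a smooth flow is topologically equivalent to the product of its restriction to a centre manifold with a linear saddle. Centre manifolds can be chosen to depend smoothly on parameters.
\item[(T3)] (\cite{Lieb}, \cite{Beckner}.) For $0<\sigma<1/2$ and $\lambda_m=\prod_{l=1}^m\frac{l-1+\sigma}{l-\sigma}$, the sharp Hardy--Littlewood--Sobolev inequality on the circle reads
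\[
\av g^2+2\sum_{m\ge1}\lambda_m|\hat g_m|^2\le\av{|g|^{1/(1-\sigma)}}^{2(1-\sigma)}\qquad(g\mbox{ real}).
\]
For real $u$ with $\av u=0$, the Lebedev--Milin inequality reads $\log\av{e^u}\le\sum_{m\ge1}m|\hat u_m|^2$.
\item[(T4)] (\cite{SW}; \cite{Gill}, Theorem 3.2.1.) Let $\tau_H=\tau_F\wedge\tau_G$. Almost surely, $\hat F_n\to F$ uniformly on $(-\infty,\tau_H]$, and $\int f\,d\hat F_n\to\int_{-\infty}^{\tau_H}f\,dF$ for $F$-integrable $f$. Also $1-\hat F_n(Z_{n,n})=O_{\mathbb P}(1-F(Z_{n,n}))$.
\end{itemize}

\subsection{Proof of Lemma \ref{red}}

Suppose that $\tau_G<\tau_F$. By (T4), the relative $\hat F_n$-mass above an intermediate threshold tends to $0$. For $F_n=\hat F_n$, this mass bounds $R_{n,k_n}$ by Chebyshev's association inequality. For the completed estimator, the relative mass of the largest excess tends to $1$, so $R_{n,k_n}\to1$. In both cases $(b)$ fails. From now on $\tau_F\le\tau_G$.

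If $I_{\alpha+1}$ is finite, then $\int(x-t)_+^adF_n\to I_a(t)$ in probability for $0<a\le\alpha+1$, by (T4). The added atom is negligible because $x_+^a(1-F(x))\to0$ as $x\uparrow\tau_F$. By monotonicity, the convergence is locally uniform in $t<\tau_F$. So is that of the empirical ratio to $R(t)$.

If $I_{\alpha+1}$ is infinite, the same holds with $R:=0$. Indeed, the empirical excess laws are then tight while $M^{(\alpha+1)}\to\infty$. H\"older's inequality, applied beyond a large constant, gives $M^{(1)}=o_{\mathbb P}((M^{(\alpha+1)})^{1/(\alpha+1)})$, and we always have $M^{(\alpha)}\le(M^{(\alpha+1)})^{\alpha/(\alpha+1)}$.

Suppose that $R\to\rho$. Choose $t_n\uparrow\tau_F$ so slowly that the convergence is uniform on $[t_0,t_n]$. Then $(b)$ holds with $\ell_n=\lceil2n(1-H(t_n))+\sqrt n\rceil$.

Conversely, assume $(b)$. For all but countably many $c\in(0,1)$ there is a unique $t_c$ with $H(t_c)=1-c$, and $R_{n,\lfloor cn\rfloor}\to R(t_c)$. If $R(t_{c_i})$ stayed away from $\rho$ along some $c_i\to0$, then $k_n=\lfloor c_{i(n)}n\rfloor$ would contradict $(b)$ for $i(n)\to\infty$ slowly enough. Hence $I_{\alpha+1}$ is finite and, by continuity, $R\to\rho$ along the support of $H$. On a gap of this support $I_0$ is constant, and log-convexity of $a\mapsto I_a$ gives
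\[
-(\log R)'=\frac{I_0}{I_1}+\alpha\frac{I_{\alpha-1}}{I_\alpha}-(\alpha+1)\frac{I_\alpha}{I_{\alpha+1}}\ge0 .
\]
So $R$ is monotone on each gap, and $R\to\rho$. \fin

\subsection{Proof of Lemma \ref{uniq}}

The stated functions solve (\ref{IE}) for exactly one $c$. For $p=1$, (\ref{IE}) is an integrated Cauchy equation with an absolutely continuous kernel, whose non-negative solutions are exponentials by \cite{LR}.

In general $Y(x)\ge Y(x+z)^pz^\alpha/\alpha$. So $Y$ falls from a level $l$ to $l/2$ within a distance $O(l^{(1-p)/\alpha})$.

Let $p<1$. Summing these distances shows that $Y$ first vanishes at a finite point $x^*$, with $x^*-x=O(Y(x)^{(1-p)/\alpha})$. Also $Y(x)\le Y(x)^p(x^*-x)^\alpha/\alpha$. Thus the ratio of $Y$ to the power solution of the integral equation vanishing at $x^*$ has a finite supremum $B$ and a positive infimum $b$. The equation gives $B\le B^p$ and $b\ge b^p$, so $B=b=1$. This is a standard argument for sublinear Volterra equations; see \cite{BO}.

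Let $p>1$ and $\alpha\ge2$; the case $\alpha=1$ is explicit. The inequality $Y\le Y^p(x^*-x)^\alpha/\alpha$ now prevents $Y$ from vanishing. Summing the distances gives $Y(x)=O(x^{-\beta})$. Splitting $-Y'(x)=(\alpha-1)\int z^{\alpha-2}Y(x+z)^pdz$ at $z=Y(x)^{-1/\beta}$ gives $-Y'\le\alpha Y^{1+1/\beta}$. Hence $Y\asymp x^{-\beta}$.

Differentiating (\ref{IE}), we obtain $(-1)^jY^{(j)}\asymp x^{-a_j}$ and $(-1)^\alpha Y^{(\alpha)}=(\alpha-1)!\,Y^p$. So a multiple of $Y(-x)$ solves (\ref{EF}), and (\ref{resc}) with $x^*=0$ turns it into a confined backward half-orbit. Section \ref{back} concludes. \fin

\subsection{Proof of Lemma \ref{gain}}

We use a Wirtinger-type inequality: if $f>0$ is $C^1$ and $2\pi$-periodic with $\av f=1$, then
\begin{equation}\label{wirt}
\av{(f'/f)^2}\ge\av{(f-1)^2}.
\end{equation}
To see this, let $a=\min f$, $b=\max f$ and $Q(u)=(u-a)(b-u)$. Then
\[
\av{(f'/f)^2}+\av{Q(f)}\ge2\av{|f'|\sqrt{Q(f)}/f}\ge\frac2\pi\int_a^b\frac{\sqrt{Q(u)}}u\,du=a+b-2\sqrt{ab}.
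\]
Since $\av{Q(f)}=a+b-ab-\av{f^2}$ and $ab-2\sqrt{ab}\ge-1$, (\ref{wirt}) follows.

The rest is in the spirit of the passivity proof of the secant criterion in \cite{AS}. Put $\xi_j=(\log z_j)'$ and $f_j=z_{j+1}/z_j=1+\omega\xi_j/a_j$, so that $\av{f_j}=1$. The function $\xi_{j+1}-\xi_j=f_j'/f_j$ is orthogonal to $f_j-1$, hence to $\xi_j$. By (\ref{wirt}),
\[
\av{\xi_{j+1}^2}\ge(1+\omega^2/a_j^2)\av{\xi_j^2}.
\]
Multiply these inequalities and use $\xi_\alpha=p'\xi_0\not\equiv0$. \fin

\subsection{Proof of Lemma \ref{phase}}

To a family of angles $\theta_j\in(0,\pi/2)$ with sum $\varphi$, associate the function
\[
E(s)=\frac1\pi\sum_{m\in\mathbb Z\ \rm odd}e^{ims}\prod_j(1+im\tan\theta_j)^{-1},\qquad E(s+\pi)=-E(s).
\]
We claim that $E>0$ on an interval $(\zeta,\zeta+\pi)$. For a single angle, $E$ is a positive exponential on $(0,\pi)$. Adding an angle $\theta$ replaces $E$ by the antiperiodic solution $SE$ of $\tan\theta\,(SE)'+SE=E$. Then $SE(\zeta)<0<SE(\zeta+\pi)$, and $e^{s\cot\theta}SE(s)$ increases between these points. The claim follows by induction.

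Integrating $E(s)\sin(s-\zeta)$ shows that $\sin(\varphi-\zeta)>0$, so we can normalize $\zeta\in(\varphi-\pi,\varphi)$. Adding or increasing one angle replaces $E$ by $\vartheta E+(1-\vartheta)SE$, for some $0\le\vartheta<1$ and some $S$ as above. This function is negative at $\zeta$, so the increment of $\zeta$ lies in $(0,\pi)$ modulo $2\pi$. By the normalization it also lies in $(-\pi,3\pi/2)$. Thus $\zeta$ increases; in particular $\zeta\ge0$.

Now consider the periodic solution. By (T1), $(z_0,z_0')$ is a Jordan curve. The number of upcrossings of a regular value $c$ is the absolute winding number about $(c,0)$, so it is at most one. As $z_0$ is analytic, it increases strictly on one arc of the circle and decreases strictly on the other.

After a time shift, $D_0(s)=z_0(s)-z_0(s+\pi)$ is therefore positive on $(0,\pi)$, and so is $D_\alpha(s)=z_\alpha(s)-z_\alpha(s+\pi)$. For the angles $\arctan(\omega/a_j)$,
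\[
D_0(\zeta)=\int_0^\pi E(\zeta-s)D_\alpha(s)\,ds<0 .
\]
Hence $\zeta\notin[0,\pi]$, and $\varphi(\omega)>\zeta>\pi$. For the family $(\theta_j')$ we get $\pi<\zeta<2\pi$, so $E(0)=E(2\pi)>0$. This half-period test resembles Tsypkin's condition for oscillations in relay systems. \fin

\subsection{Proof of Lemma \ref{ent}}

Write $\eta=1-\kappa$. Choose $m$ with $w_m=P$, note that $P\le1$, and let $Q(s)=|1-\eta\hat g_me^{ims}|^2$. Then $\av{gQ}=1-(1-\kappa^2)P$. The Lebedev--Milin inequality gives $\av{Q^{-\kappa/\eta}}\le(1-\eta^2P)^{-\kappa^2/\eta^2}$. By H\"older's inequality $\av{g^\kappa}\le\av{gQ}^\kappa\av{Q^{-\kappa/\eta}}^\eta$, so
\[
-\log\av{g^\kappa}\ge\sum_{l\ge1}\frac{P^l}l\,\kappa\eta^l\big((1+\kappa)^l-\kappa\eta^{l-1}\big)\ge\kappa\eta P .
\]
Apply (T3) with $\sigma=\kappa/(1+\kappa)$, for which $\lambda_1=\kappa$:
\[
\frac{\av{g^{1+\kappa}}}{\av{g^\kappa}}\ge\Theta:=\Big(1+2\sum_{m\ge1}\lambda_mw_m\Big)^{(1+\kappa)/2}e^{\kappa\eta P}.
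\]

Keep $P$ and $w_1$ fixed, and first replace all other $w_m$ by $0$. Since $e^{\kappa\eta w_1}\ge(1+2\kappa w_1)^{\eta/2}$, we then have
\[
\Theta\ge1+2\kappa w_1+\kappa\eta(P-w_1)=1+\kappa\eta P+\kappa(1+\kappa)w_1 .
\]
Now restore $w_2,w_3,\dots$ in turn. Let $\Lambda_m=1+2\sum_{l=1}^m\lambda_l$, which equals $\lambda_m(m+\sigma)/\sigma$ by induction. While $w_m$ is being restored, $w_l\le P\le1$ gives
\[
\frac{\partial\Theta}{\partial w_m}\ge(1+\kappa)\lambda_m\left(\frac{1+P(\Lambda_m-1)}{1+2\kappa P}\right)^{-\eta/2}\ge(1+\kappa)\lambda_m(\Lambda_m/\Lambda_1)^{-\eta/2}.
\]
It remains to show that $\lambda_m(\Lambda_m/\Lambda_1)^{-\eta/2}\ge\kappa m^{-\eta}$. Equality holds for $m=1$. From $m-1$ to $m$, the logarithm of the left side decreases by
\[
\log\frac{m-\sigma}{m-1+\sigma}+\frac\eta2\log\frac{m+\sigma}{m-\sigma}\le(1-2\sigma+\eta\sigma)\log\frac m{m-1}=\eta\log\frac m{m-1}.
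\]
The inequality holds because the means of $1/x$ over $[m-1+\sigma,m-\sigma]$ and over $[m-\sigma,m+\sigma]$ are at most its mean over $[m-1,m]$. \fin

\subsection{Proof of Lemma \ref{mult}}

Put $\eta=1-\kappa$, $t=2\pi-\varphi(\omega)$ and $K_m=|T(m\omega)|/\kappa$. Then
\[
b_1=K_1(\cos t-q\sin t),\qquad b_m\le K_m\sqrt{1+m^2q^2}.
\]
For all $\kappa$ we have $d_m\ge(2m)^{-\eta}\ge1/(2m)$ and $\eta/2+d_1=1$. Using $m^\kappa\ge1+\kappa\log m$, we also get $\eta/2+d_2>0.741$, $\eta/2+d_3>1/2$ and $\eta/2+d_2+d_3\ge11/12$. Hence each of the following implies (II):
\begin{align}
&b_1<1,\quad b_2\le0.74,\quad b_1+b_2<5/4,\quad b_m\le1/(2m)\ \ (m\ge3);\label{c12}\\
&b_1\le0,\quad b_2\le0.74,\quad b_3\le1/2,\quad b_2+b_3<11/12,\quad b_m\le1/(2m)\ \ (m\ge4).\label{c23}
\end{align}
We shall also use that $\log(1+m^2\cot^2t)$ is convex on $(0,\pi/2]$ for $m=2,3$. Indeed its second derivative has the sign of $1+(3-m^2)\cot^2t+m^2\cot^4t$.

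\subsubsection*{Case 1: $\alpha\le11$}

Take $\kappa=1/p$, $c_j=a_j/\omega$ and $\theta_j=\arccot c_j$.

\emph{Size of the angles.} Let $w=\tan\theta_1$. Since $c_j\le j/w$ for $j\ge1$,
\[
1\le K_1=c_\alpha\sin\theta_0\prod_{j=1}^{\alpha-1}\cos\theta_j\le\frac\alpha w\prod_{j=1}^{\alpha-1}(1+w^2/j^2)^{-1/2}.
\]
The right side decreases in $w$. At $w=2.02$ it increases with $\alpha\ge2$, and is less than $0.99$ for $\alpha=11$. So $\tan\theta_j<2.02$ for $j\ge1$.

\emph{Decay of the harmonics.} We have $\log(K_1/K_m)=\sum_j\psi_m(\theta_j)$, where the function $\psi_m(\theta)=\frac12\log(1+(m^2-1)\sin^2\theta)$ is convex in $\log m$. For $\tan\theta\le2.02$,
\[
\psi_2(\theta)\ge0.61\,\theta-0.069,\qquad\psi_3(\theta)\ge0.95\,\theta-0.061 .
\]
It suffices to check the endpoints and the local minima of the differences, at $\tan\theta\approx0.2571$ and $0.1396$. On the whole of $[0,\pi/2]$ the same bounds hold with constants $0.266$ and $0.394$. Therefore
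\begin{equation}\label{decay}
\log(K_1/K_2)\ge0.61\,\varphi(\omega)-0.956,\qquad\log(K_1/K_3)\ge0.95\,\varphi(\omega)-1.004 .
\end{equation}

Suppose that $\pi<\varphi(\omega)\le4.66$. Add two equal angles, if needed, to bring the sum to $4.66$. Then $\sum\psi_3\ge3.301>3\log3$, so $\sum\psi_m\ge3\log m$ for $m\ge3$. Since $\cos4.66<-0.0523$ and $\sum_{m=3,5,\dots}m^{-3}<0.0519$, this contradicts Lemma \ref{phase}. Thus $\varphi(\omega)>4.66$ and $t<1.6232$.

\emph{The first harmonic.} We prove, without using (S), that
\begin{equation}\label{spiral}
K_1\ge1\ \mbox{ and }\ \varphi(\omega)\ge4.66\quad\Longrightarrow\quad K_1\le e^{t-0.04}.
\end{equation}
Applied at $\omega_*$, this also shows that (S) holds for $\alpha\le11$.

Let $J(c)=\arccot c-\frac12\log(1+c^2)$ and $\chi(c)=J(c)+\log c$. The function $\chi$ increases up to $\chi(1)<0.439$ and then decreases to $0$; it is positive for $c\ge0.49$. We have
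\[
\log K_1+\varphi(\omega)=\log c_\alpha+J(c_0)+\sum_{j=1}^{\alpha-1}\chi(c_j).
\]
Extending the progression $(c_j)$ increases the right side, so we may take $\alpha=11$. Let $x=c_{11}/11$. Then $c_j\ge jx$ and $c_1\le x+c_0$. Also $x<1$, because $\pi/2+\sum_{j=1}^{10}\arccot j<4.66$.

Let $\chi_1(x)=x+\sup_{c\ge x}(\chi(c)-c)$. It equals $x-0.1927\ldots$ for $x\le0.4533\ldots$, and $\chi(x)$ beyond. We have $\chi(c_1)\le\chi_1(x)+\min(c_0,1)$ and $J(c_0)\le\pi/2-\min(c_0,1)$. Hence
\[
\log K_1+\varphi(\omega)\le\Psi(x):=\frac\pi2+\log(11x)+\chi_1(x)+\sum_{j=2}^{10}\chi(\max(jx,1)).
\]
For $x\le1/7$, the bound $\chi<0.439$ gives $\Psi<6$. Direct evaluation gives
\[
\begin{array}{c|cccccccc}
1/x&1&1.5&2&2.5&3&4&5&7\\\hline
\Psi(x)\le&6.021&6.142&6.175&6.178&6.179&6.153&6.086&5.877
\end{array}
\]
The second derivative of $\chi$ in $\log c$ is $-c(1+2c-c^2)/(1+c^2)^2$. It exceeds $-0.71$ everywhere, is at least $-1/2$ for $c\ge1$, and is positive for $c\ge2.42$. So $\Psi$, which is $C^1$, has second derivative at least $-4.5$ in $\log x$. Between neighbouring nodes $x$ and $x'$, it exceeds the larger endpoint value by at most $\frac{4.5}8\log^2(x/x')$. Thus $\Psi<6.24<2\pi-0.04$, which proves (\ref{spiral}).

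\emph{Choice of $q$.} By (\ref{decay}) and (\ref{spiral}), $t>0$ and
\[
K_2\le e^{1.61t-2.916},\qquad K_m\le(3/m)^3e^{1.95t-5.005}\quad(m\ge3).
\]
Take $q=\min(1,(\cot t)_+)$. Monotonicity, and convexity on $[\pi/4,\pi/2]$, give the bounds
\[
\begin{array}{c|ccc}
t&b_1&b_2&mb_m/3\ \ (m\ge3)\\\hline
{[0,\,0.4]}&0.961&0.231&0.10\\
{[0.4,\,\pi/4]}&0.763&0.429&0.10\\
{[\pi/4,\,1.6232]}&0&0.739&0.16
\end{array}
\]
So (\ref{c12}) holds.

\subsubsection*{Preparation for $\alpha\ge12$}

Take $\kappa=|T(\omega_*)|$, which is at most $1/p$ by (S). From now on
\[
c_j=a_j/\omega_*=c_0+jv,\qquad\theta_j=\arccot c_j,\qquad S_j=\sin^2\theta_j,\qquad\nu=\sum_jS_j,
\]
so that $\sum\theta_j=2\pi$. Put
\[
\Phi(y)=\varphi(y\omega_*),\qquad K(y)=|T(y\omega_*)|/\kappa=\prod_j\big(1+(y^2-1)S_j\big)^{-1/2}.
\]
The function $\Phi$ is concave. The function $\log K$ is concave in $\log y$, so $K(y)\le y^{-\nu}$. By Lemma \ref{gain}, $r=\omega/\omega_*\le1$. Thus $t=2\pi-\Phi(r)\ge0$ and $K_m=K(mr)$. We record three facts.

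\emph{(A) Spacing.} We have $3.8v^2+2c_0v\le1$, that is, $\omega_*^2\ge3.8+2\beta$. Suppose not, and let $b=\beta+1$. Then (S) gives
\[
0\le\sum_j\log\frac{a_j^2+\omega_*^2}{(a_j+1)^2}<\sum_{j=0}^{11}\log\Big(1+\frac{2.8-2j}{(b+j)^2}\Big).
\]
Multiply by $(b+1)^2$. Use $\log(1+x)\le x/\sqrt{1+x}$ for $j=0$, and $\log(1+x)\le x$ otherwise. The result is at most
\[
\frac{2.8(b+1)^2}{b\sqrt{b^2+2.8}}+0.8-4\sum_{j=2}^{11}\frac{2j-2.8}{(j+1)^2}\le5.75+0.8-6.77<0,
\]
since the first term decreases in $b\ge1$. This is a contradiction.

\emph{(B) Comparison.} Let $\theta_j^*=\arccot c_j^*$, $0\le j\le11$, for an increasing arithmetic progression with $0\le c_0^*\le c_0$ and $\sum\theta_j^*\ge2\pi$. Then $\sum f(\theta_j)\le\sum f(\theta_j^*)$ for every non-decreasing convex $f$ with $f(0)=0$.

Indeed, set $\theta_j^*=0$ for $j\ge12$. The sequence $\theta_j-\theta_j^*$ changes sign at most once, from negative to positive, and its sum is not positive. So none of its partial sums is positive, and Karamata's inequality for weak majorization applies. We use it in particular for $f(\theta)=|\arctan(y\tan\theta)-y\theta|$ and $f(\theta)=\theta-\sin\theta\cos\theta$.

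\emph{(C) Phase of the second harmonic.} If $t\le\pi/2$ and $\Phi(2r)\ge5\pi/2+a$ with $a\ge-\pi/2$, then
\[
b_2\le K_2\max(2q-a,\ \cos2t,\ 0).
\]
Indeed, $\Phi(2r)\le4\pi-2t$ by concavity. Beyond $3\pi$ the sine is not positive and the cosine is at most $\cos2t$. Below $3\pi$, use $2q\cos x-\sin x\le(2q-x)_+$ for $|x|\le\pi/2$.

\subsubsection*{Case 2: $\alpha\ge12$ and $c_0\le1$}

The bound on $v$ given by (A) is convex in $c_0$. Hence $c_j\le\bar c_j:=\max(0.513j,\,1+0.314j)$, and for $y\ge1$,
\begin{equation}\label{Kbar}
K(y)\le\prod_{j=0}^{11}\Big(1+\frac{y^2-1}{1+\bar c_j^2}\Big)^{-1/2}\le\min(1.185\,y^{-3},\ 2.52\,y^{-4.5}).
\end{equation}
For the last step, note that the product multiplied by $y^3$, or by $y^{4.5}$, is log-concave in $\log y$. The maxima are about $1.181$, near $y=1.37$, and $2.509$, near $y=1.97$.

Apply (B) with $c_j^*=j/2$, for which $\sum\theta_j^*=2\pi+\delta$ and $\delta=0.05326\ldots$. Setting
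\[
\Phi^*(y)=\frac\pi2+\sum_{j=1}^{11}\arctan\frac{2y}j-\delta y,
\]
we get $\Phi\le\Phi^*$ on $(0,1]$ and $\Phi\ge\Phi^*$ on $[1,\infty)$. We need the values
\[
\Phi^*(0.58)<4.652,\qquad\Phi^*(e^{-\pi/6})<4.707,\qquad(\Phi^*)'(1)>3.43,
\]
\[
\Phi^*(1.5)>2\pi+1.515,\qquad\Phi^*(2)>2\pi+2.719 .
\]

First, $r>0.58$. Indeed $\pi<\Phi(0.58)<4.652$ and, by concavity, $5\pi/2<\Phi(1.74)\le3.48\pi$. Therefore
\[
\sum_{m=1,3,\dots}K(0.58m)\cos\Phi(0.58m)\le-0.06+0+2.52\sum_{m=5,7,\dots}(0.58m)^{-4.5}<-0.03,
\]
and Lemma \ref{phase} excludes $r\le0.58$.

Next, $r\ge1-t/3.43$ by concavity. On $[0.58,1]$, the second derivative of $\Phi^*$ in $\log y$ is $\frac14\sum\sin(4\arctan(2y/j))-\delta y>0$. So $\Phi^*(y)\le2\pi+3\log y$ on $[e^{-\pi/6},1]$, as this holds at both ends. It follows that $r\ge e^{-t/3}$ when $t\le\pi/2$.

\emph{Range $0\le t\le\pi/4$.} Let $l=\max(1,\nu/3)$, $q_0=1-0.78t$ and $q=lq_0$. Then $K_1\le e^{lt}$, and $K_m\le1.185(e^t/m^3)^l$ for $m\ge2$.

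The number $u=q_0\sin t/t$ satisfies $0\le1-u\le0.834t<0.656$. Minimizing over all real $l$,
\[
e^{-lt}+ltu\ge u(1-\log u)\ge1-0.68(1-u)^2\ge1-0.474t^2\ge\cos t .
\]
So $b_1\le1$.

For $A,B\ge0$ and $0<z<1$ we have $z^{l-1}(A+B(l-1))\le\max(A,B/\log(1/z))$. By concavity of $\Phi$ on $[1.5,2]$, (C) applies with $a=1.148-1.405t$. Hence
\[
b_2\le1.185\,\frac{e^t}8\max\Big(0.852-0.155t,\ \frac{2q_0}{\log8-t},\ \cos2t\Big)\le1.185\,\frac{e^t}8(1.02-0.35t)<\frac14 .
\]
For $m\ge3$, the same inequality and $e^t\sqrt{1+9q_0^2}<3.7$ give $2mb_m\le2.37\times3.7/9<1$. Thus (I) holds.

\emph{Range $\pi/4\le t\le\pi/2$.} Take $q=\cot t$. Then $b_1=0$ and
\[
b_2\le1.185\,\frac{e^t}8\sqrt{1+4\cot^2t},\qquad b_m\le\Big(\frac3m\Big)^{3.5}\,\frac{2.52\,e^{1.5t}}{3^{4.5}}\sqrt{1+9\cot^2t}\quad(m\ge3).
\]
These bounds are convex in $t$. For $(b_2,b_3)$ they are below $(0.727,0.185)$ at $\pi/4$, and below $(0.713,0.190)$ at $\pi/2$. So (\ref{c23}) holds.

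\emph{Range $t\ge\pi/2$.} Take $q=0$. As $t<\pi$, we have $b_1\le0$. Concavity gives $2\pi+0.48\le\Phi(2r)\le3\pi$. By (\ref{Kbar}), $b_2\le0.68$, and $b_m\le0.21(3/m)^{4.5}$ for $m\ge3$. Again (\ref{c23}) holds.

\subsubsection*{Case 3: $\alpha\ge12$ and $c_0\ge1$}

Now $v\le0.314$ by (A). Apply (B) with $c_j^*=1+0.15j$, whose angles sum to $6.3469\ldots$. We obtain
\[
\sum_j1/c_j<7.2,\qquad\Phi'(1)>4.9,\qquad\Phi(2)>2\pi+3.77 .
\]
Hence $r\ge1-t/4.9$, and $\Phi(y)\ge2\pi+3.77(y-1)$ on $[1,2]$.

We show that $r>0.6$. The function $y\mapsto T(y\omega_*)$ is the Fourier transform of the log-concave density $\mu(x)\propto e^{-c_0x}(1-e^{-vx})^{\alpha-1}$ on $(0,\infty)$. Suppose that $r\le0.6$, and put $L=\pi/0.6$. Lemma \ref{phase} and Poisson summation give $\sum_{j\ge1}(-1)^j\mu(jL)>0$. By log-concavity this requires $\mu(2L)>\mu(L)$. With $x=Lv<1.65$, that is
\[
(\alpha-1)\log(1+e^{-x})>Lc_0 .
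\]
On the other hand, $\log(1+(\alpha-1)v/c_0)\le v\sum1/c_j<1.376x$. Combining the two inequalities gives $2\log(2\cosh(x/2))>x\coth(0.688x)$. But Taylor bounds for $\coth$ and $\log\cosh$ show that, for $0<x<1.65$,
\[
x\coth(0.688x)-2\log(2\cosh(x/2))\ge0.067-0.021x^2+0.003x^4-0.0007x^6>0 .
\]
This is a contradiction.

Next, $S_j/S_0\ge2/(1+(1+0.314j)^2)$, and these lower bounds sum to more than $4.1$ over $0\le j\le11$. Put $S=\nu/4$. Then $S_j\le S$ for all $j$, and $S\le1$ because $\sin^2\theta\le2\theta/\pi$ on $[0,\pi/4]$. Concavity of the logarithm gives
\[
K(y)\le\big(1+(y^2-1)S\big)^{-2}\quad(y\ge1),\qquad\kappa=\prod_j(1-S_j)^{1/2}\ge(1-S)^2 .
\]
In particular $S\ge1-\sqrt\kappa\ge\eta/2$. Since $m^\eta\le1+(m-1)\eta$,
\begin{equation}\label{dm}
\frac1{d_m}\le1+(2m-1)\frac{1-\kappa}{1+\kappa}\le1+1.21(2m-1)S .
\end{equation}

\emph{Range $t\le\pi/2$.} Take $q=Sq_0$ with $q_0=1-2t/\pi$. We have $K_1\le r^{-4S}\le e^{St}$ and $q_0\sin t\ge t-0.71t^2$. Hence
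\[
\cos t-q\sin t\le1-St-(0.4-0.71S)t^2\le1-St+0.31S^2t^2\le e^{-St},
\]
so $b_1\le1$.

For $m\ge3$, use $\sqrt{1+m^2q^2}\le1+m^2q_0^2S/2$, (\ref{dm}) and the arithmetic--geometric mean inequality. They give $b_m<d_m$ as soon as
\[
r^2-q_0^2/4>\big(1+0.605(2m-1)\big)/m^2 .
\]
The right side is below $0.45$. The left side is at least $(1-t/4.9)^2-q_0^2/4$, which is concave in $t$ and exceeds $0.46$ at both ends.

For $m=2$, (C) applies with $a=2.199-1.539t$, so $b_2\le K_2\max(0.22,\cos2t)$. If $t\ge0.78$, this is below $1/4$. If $t\le0.78$, then $4r^2-1>1.82$ and $K_2<(1+3.63S)^{-1}\le d_2$. Thus (I) holds.

\emph{Range $t\ge\pi/2$.} Take $q=0$. Then $b_1\le0$ and $2\pi+0.754\le\Phi(2r)\le3\pi$. For $m\ge4$ we have $2(0.36m^2-1)>1.21(2m-1)$, so $b_m<d_m$ by (\ref{dm}).

Bounding the first term below by its chord on $[0,1]$ and the second by its tangent at $\eta=0.7$,
\[
b_2-d_2\le0.73(1+0.22\eta)^{-2}-4^{-\eta}\le0.29\,\eta .
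\]
Since $6^\eta\le1+1.8\eta+3.2\eta^2$,
\[
b_3-d_3\le(1+1.12\eta)^{-2}-6^{-\eta}\le\frac{1.51\eta^2}{1+4.04\eta+8.4\eta^2}\le0.16\,\eta .
\]
The sum of these two bounds is less than $\eta/2$, so (II) holds. \fin

\end{document}
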